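\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\1}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

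\title{Gini Scaling and Efficient Elliptical Location Testing\\ for High Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-sample location problem for elliptical observations with unknown radii and shape matrix, in dimension at least proportional to the sample size $n$. We introduce Gini scaling, a convex program without tuning parameters that rescales the observations so as to minimize the spread of the log-eigenvalues of their Gram matrix. For every shape matrix, it recovers the radii accurately enough to reproduce the principal subspaces of the latent Gaussian sample. The resulting tests have an exact sign-flip calibration and a standard normal null limit, with no condition on the radii or the shape matrix and no upper bound on the dimension. Against dense local alternatives, their noncentrality is that of a Gaussian oracle who knows the radii, times an explicit factor. This factor tends to one unless a single observation carries a positive fraction of the total precision. For a bounded bulk with $o(n)$ common factors of any strength, we determine the oracle power envelope of all rotation-invariant tests. It is attained when the explicit factor tends to one, and that factor cannot be removed in general. The elliptical regularized Hotelling test lies strictly below the envelope whenever the radius is nonconstant or the dependence is pervasive.
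\end{abstract}

\section{Introduction}

Whether the center of a high-dimensional distribution equals a prescribed vector is a routine question in genomics and empirical finance. Data in these fields often have many variables, strong common factors, and observations of widely different magnitudes. The elliptical model describes the dependence by a shape matrix $\Omega$ and the magnitudes by radii $R_1,\ldots,R_n$. If the radii were known, dividing by them would give an essentially Gaussian problem with total precision $\sum_iR_i^{-2}$. The basic question for robust testing is how much of the power available in that problem survives when the radii are unknown and $\Omega$ cannot be estimated consistently.

One line of research treats light-tailed data. The Euclidean tests of \citet{BS} and \citet{CQ} were followed by the ridge-regularized Hotelling tests of \citet{CPPW} and \citet{LAPPW}. \citet{RL} optimize over nonlinear shrinkage rules in a related detection problem. The ridge and shrinkage statistics weight the sample principal components of the signal, and the optimality results in these papers compare statistics within a given family.

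A second line removes the radii by spatial signs \citep{WPL} and uses inverse norms as weights \citep{FLM}. \citet{FZW} combine the spatial median with a ridge inverse of the spatial-sign covariance matrix. They derive the null law and local power of this elliptical regularized Hotelling test (ERHT) for $p/n\to c$, bounded inverse radii, and a bounded bulk with finitely many pervasive eigenvalues. \citet{ZFW} use a shrinkage Tyler estimator in the same dimensional regime. For $p/n\to\infty$, \citet{Wang} handles bounded unequal noise scales and fewer than about $\sqrt n$ factors. He attains the power of equal weighting and notes that known scales can give more.

The basic question is left open by this work. Under pervasive dependence the Euclidean norm does not estimate the radius consistently, as the random angular denominators of \citet{FZW} show. When $p\gg n$, as in their application with $n=60$ and $p=54{,}675$, even consistency is not enough. The informative eigenvalues of the Gram matrix may then occupy a window of relative width $\sqrt{n/p}$, and larger errors in the radii scramble the corresponding eigenvectors. The accuracy required thus depends on the unknown $\Omega$.

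This paper shows that one convex program achieves the required accuracy for every $\Omega$. Unequal radii spread out the spectrum of the Gram matrix, so we choose the scaling that minimizes the Gini mean difference of its log-eigenvalues. The objective is a sum of terms, one for each principal subspace. When $p<n$, the last term is the log-determinant that underlies the estimator of \citet{Tyler} and radial isotropic position \citep{Barthe,FM}. The first term is a top singular value, whose convexity under exponential scalings is known from \citet{SO}. Other methods for unequal scales, such as minimum trace factor analysis \citep{SCPW}, heteroskedastic PCA \citep{ZCW} and the Dyson equalizer \citep{LK}, rely on a low-rank-plus-noise structure. No such structure is needed here.

There are four main contributions. First, we bound the error of Gini scaling uniformly over all shape matrices, radii and dimensions $p\ge c_0n$. The bound adapts to the narrowest part of the spectrum. It gives the rate $p^{-1/2}$ in the presence of up to $(1-\varepsilon)n$ factors of unknown number and strength. Second, we construct tests whose null law and local power are obtained in the same generality. Their noncentrality equals that of the corresponding Gaussian test with known radii, multiplied by
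\begin{equation}\label{eq:nu}
 \nu_n=\Big\{1-\frac{\sum_iR_i^{-4}}{(\sum_iR_i^{-2})^2}\Big\}^{1/2}.
\end{equation}
Third, for a class of shape matrices containing that of \citet{FZW}, we find the oracle power envelope of all rotation-invariant tests. Our tests attain it when $\nu_n\to1$, and the factor $\nu_n$ is unavoidable for signals spread evenly in the Mahalanobis metric. Fourth, we show that ERHT is strictly inefficient at every ridge value unless the radius is constant and no pervasive factor is present.

The main technical step is a lower bound of Huber type for the growth of the objective, with curvature inversely proportional to the width of the narrowest spectral window. The proof uses only the Haar distribution of the sample-space eigenvectors, which is why $\Omega$ is unrestricted. For the envelope we need the concentration of eigenvector overlaps. Their averages were found by \citet{LP}, and individual overlaps were treated by \citet{LinPan} for regular bounded spectra with $p\asymp n$. We give a direct mean-square argument, by an integration by parts in the spirit of \citet{Haff}, which allows spikes and $p\gg n$.

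Section~\ref{sec:method} gives the procedure, its null distribution and its local power. Section~\ref{sec:envelope} treats optimality, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendices~\ref{app:tools}--\ref{app:compare}.

\section{Methodology and asymptotic theory}\label{sec:method}

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean norm and $\norm\cdot_\op$, $\norm\cdot_\F$, $\norm\cdot_*$ for the operator, Frobenius and nuclear norms. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. In expressions such as $e^{b}$ and $\tr(PuP'u')$, a vector stands for the diagonal matrix with the same entries. The standard normal distribution function is $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Put $m=\min(n,p)$. Constants $c,C>0$ may change between occurrences.

\subsection{Elliptical location model}

We observe
\begin{equation}\label{eq:model}
 X_i=\theta+\sqrt p\,R_i\,\Omega^{1/2}\frac{G_i}{\norm{G_i}},\qquad i=1,\ldots,n,
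\end{equation}
where $G=(G_1,\ldots,G_n)$ is a $p\times n$ standard Gaussian matrix, and test $H_0:\theta=0$.

\begin{assumption}\label{ass:one}
As $n\to\infty$, $p\ge c_0n$ for a constant $c_0\in(0,1]$. The positive-definite matrix $\Omega$ and the positive numbers $R_1,\ldots,R_n$ are arbitrary and may change with $n$.
\end{assumption}

Since the sequences are arbitrary, the results are uniform in $\Omega$ and the radii. Random radii independent of the directions are covered by conditioning. All procedures below are invariant under rotations of $\R^p$, so we take $\Omega=\diag(\sigma_1,\ldots,\sigma_p)$. Put
\[
 \xi_i=R_i^{-1},\qquad a=\xi/\norm\xi,\qquad Q=aa^\top-\diag(a_1^2,\ldots,a_n^2).
\]
Then $\norm Q_\F$ is the factor $\nu_n$ in \eqref{eq:nu}.

\subsection{Gini scaling and the rank-score quadratic form}

Let $X=(X_1,\ldots,X_n)$ and $K(b)=e^{-b/2}X^\top Xe^{-b/2}$ for $b\in\R^n$. \emph{Gini scaling} is
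\begin{equation}\label{eq:gini}
 \wh b\in\mathop{\arg\min}_{\1^\top b=0}\ \sum_{j=1}^m(m+1-j)\log\lambda_j\{K(b)\},
 \qquad \wh R_i=e^{\wh b_i/2},\qquad \wh K=K(\wh b).
\end{equation}
For $p\ge n$ the objective is $\frac12\sum_{j<k}(\log\lambda_j-\log\lambda_k)$ plus a constant.

The program is convex. Its objective is the sum over $j\le m$ of
\[
 \log\prod_{k\le j}\lambda_k\{K(b)\}
 =\max_{\norm\omega=1}\log\sum_{|S|=j}\exp\Big(-\sum_{i\in S}b_i\Big)\Big\langle\omega,\bigwedge_{i\in S}X_i\Big\rangle^2,
\]
with $\omega$ in the $j$th exterior power of $\R^p$, and this is a maximum of convex functions. Almost surely any $m$ observations are linearly independent. Comparison with principal minors then shows that each term is bounded below on $\{\1^\top b=0\}$ and that the first is coercive. Hence the minimizers form a nonempty compact convex set, and we take its centroid. This choice is unchanged by sign changes of the observations. It is equivariant under their permutation and, up to a common factor, under their individual rescaling.

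A deterministic score vector $f\in\R^n$ is \emph{admissible} if
\[
 \sum_jf_j=0,\qquad \sum_jf_j^2=n,\qquad \sum_{j<n}|f_j-f_{j+1}|=O(1),
\]
and $f_j$ is constant for $j>m$. Let $\wh v_1,\ldots,\wh v_n$ be ordered eigenvectors of $\wh K$, and put $\wh H=\sum_jf_j\wh v_j\wh v_j^\top$, averaging the scores over tied eigenvalues. Form $\wh Q$ from the $\wh R_i$ as $Q$ is formed from the $R_i$. The test statistic is
\begin{equation}\label{eq:stat}
 Z_n(f)=\sqrt{\frac n2}\,\frac{\tr(\wh Q\wh H)}{\norm{\wh Q}_\F}.
\end{equation}
We set $Z_n(f)=0$ if some $m$ observations are linearly dependent.

The benchmark is a Gaussian oracle who knows $\xi$ and observes $Y=\theta\xi^\top+\Omega^{1/2}G$. Let $\lambda_j$ and $v_j$ be the eigenvalues and eigenvectors of $K_0=Y^\top Y$, and put
\[
 H=\sum_jf_jv_jv_j^\top,\qquad
 Z_n^{\mathrm G}(f)=\sqrt{n/2}\;a^\top Ha=\sqrt{n/2}\sum_jf_j\ip a{v_j}^2.
\]
After a rotation of $\R^n$ and a rescaling, the oracle has $n$ independent $N(\theta,n\Omega/\norm\xi^2)$ observations. Every shrinkage Hotelling statistic built from their uncentered covariance matrix is a weighted sum of the $\ip a{v_j}^2$. In $Z_n^{\mathrm G}(f)$ the weights are assigned by the ranks of the eigenvalues.

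\subsection{Accuracy of the scaling}

Under $H_0$ the columns of $X$ are positive multiples of those of $Y$. By equivariance there is a vector $\wh B$, which is a function of $K_0$ alone and satisfies $\1^\top\wh B=0$, such that
\begin{equation}\label{eq:Bhat}
 \wh K\propto e^{\wh B/2}K_0e^{\wh B/2},\qquad
 \wh R_i\propto e^{-\wh B_i/2}R_i\sqrt p/\norm{G_i}.
\end{equation}
For $\delta\in(0,1)$, the width of the narrowest spectral window, capped at one, is
\[
 s_\delta=\min\Big\{1,\ \min_{j+\lceil\delta n\rceil\le m}\log\frac{\lambda_j}{\lambda_{j+\lceil\delta n\rceil}}\Big\}.
\]

\begin{theorem}\label{thm:scaling}
Under Assumption~\ref{ass:one} and $H_0$, $\norm{\wh B}=O_\Pp(s_\delta)$ for every fixed $\delta\in(0,1)$. Consequently,
\begin{equation}\label{eq:radii}
 \min_{x\in\R}\frac1n\sum_{i=1}^n(\log\wh R_i-\log R_i-x)^2=O_\Pp\Big(\frac{s_\delta^2}n+\frac1p\Big).
\end{equation}
Moreover, $\norm{\wh H-H}_\F^2=o_\Pp(n)$ for all admissible scores.
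\end{theorem}

The root mean squared error is therefore $O_\Pp(n^{-1/2})$ for every shape matrix. It improves automatically when the spectrum of $K_0$ is concentrated.

\begin{corollary}\label{cor:factors}
Under Assumption~\ref{ass:one} and $H_0$, suppose that at most $(1-\varepsilon)n$ eigenvalues of $\Omega$ lie outside $[c_0,c_0^{-1}]$, where $\varepsilon>0$ is fixed. Then the left side of \eqref{eq:radii} is $O_\Pp(p^{-1})$.
\end{corollary}

This is the rate at which the scale of a Gaussian vector can be estimated when its shape matrix is known.

\subsection{Null distribution and exact calibration}

For $s\in\{-1,1\}^n$, let $Z_n^s(f)$ be the statistic computed from $s_1X_1,\ldots,s_nX_n$. It is obtained by replacing $\wh H_{il}$ with $s_is_l\wh H_{il}$, so \eqref{eq:gini} is solved only once. The sign-flip $p$-value is $P_n=2^{-n}\#\{s:Z_n^s(f)\ge Z_n(f)\}$.

\begin{theorem}\label{thm:null}
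If the $X_i$ are independent and symmetric about zero, then $\Pp(P_n\le\alpha)\le\alpha$ for all $n$ and $p$. Under Assumption~\ref{ass:one} and $H_0$, for all admissible scores,
\begin{equation}\label{eq:equiv}
 Z_n(f)=Z_n^\circ(f)+o_\Pp(1),\qquad Z_n^\circ(f):=\sqrt{n/2}\,\tr(QH)/\nu_n,
\end{equation}
and $Z_n(f)$ converges in distribution to $N(0,1)$.
\end{theorem}

\subsection{Local alternatives and power}

Put $t_j=\norm\xi\,\theta_j/\sqrt{\sigma_j}$ and $A=\diag(t_1^2,\ldots,t_p^2)$.

\begin{assumption}\label{ass:local}
$\sum_jt_j^4=O(1)$ and $\max_j|t_j|\to0$.
\end{assumption}

This is the usual range of dense local alternatives \citep{IS}. It contains the alternatives $\theta=n^{-1/4}d_p$ of \citet{FZW} when the coordinates of $d_p$ in the eigenbasis are $O(p^{-1/2})$. With $v_j$ the eigenvectors of the \emph{null} matrix $G^\top\Omega G$, define
\begin{equation}\label{eq:Lambda}
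 M=\frac{G^\top AG-\tr(A)I_n}{\sqrt n},\qquad \zeta_j=v_j^\top Mv_j,\qquad
 \Lambda_n(f)=\frac1{\sqrt2\,n}\sum_{j=1}^nf_j\zeta_j.
\end{equation}

\begin{theorem}\label{thm:power}
Under Assumptions~\ref{ass:one} and~\ref{ass:local}, for all admissible scores,
\begin{align*}
 \Pp\{Z_n^{\mathrm G}(f)>z_{1-\alpha}\}&=\E\,\Phi\{\Lambda_n(f)-z_{1-\alpha}\}+o(1),\\
 \Pp\{Z_n(f)>z_{1-\alpha}\}&=\E\,\Phi\{\nu_n\Lambda_n(f)-z_{1-\alpha}\}+o(1).
\end{align*}
If $\nu_n\to1$, the exact test $\{P_n\le\alpha\}$ has the same power up to $o(1)$.
\end{theorem}

The condition $\nu_n\to1$ is equivalent to $\max_i\xi_i^2/\norm\xi^2\to0$. It holds for radii drawn independently from a fixed law with $m_2=\E R^{-2}<\infty$. The test then has the power that its Gaussian version has on data with covariance $\Omega/m_2$. The covariance of $X_i$, when it exists, is $\E(R^2)\Omega$, and $\E R^2\ge1/m_2$. This is an inequality of the type of \citet{CS}, and it holds for every shape matrix. The theorem also covers $m_2=\infty$. For the multivariate Laplace law, for example, $\nu_n\to1$ in probability and $\norm\xi^2$ is of order $n\log n$.

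\section{Power envelope under pervasive dependence}\label{sec:envelope}

We now compare \eqref{eq:stat} with all rotation-invariant tests, that is, all tests based on $X^\top X$. By averaging over rotations, a bound for these tests also bounds the worst-case power of any test over simultaneous rotations of $(\theta,\Omega)$. The bounds are stated for
\begin{equation}\label{eq:mixture}
 X_i=\theta+R_i\Omega^{1/2}G_i.
\end{equation}
This is model \eqref{eq:model} with the random radii $R_i\norm{G_i}/\sqrt p=R_i\{1+o_\Pp(1)\}$, uniformly in $i$. Theorem~\ref{thm:power} therefore applies to it without change.

\begin{assumption}\label{ass:bulk}
All but $o(n)$ of the $\sigma_j$ lie in $[c_0,c_0^{-1}]$, and $\max_jt_j^2=O(p^{-1/2})$.
\end{assumption}

The exceptional eigenvalues are unrestricted, and $p/n$ may diverge at any rate. Define $\Lambda_n^\star=\norm{\E\zeta}/\sqrt{2n}$, with $\zeta$ as in \eqref{eq:Lambda}.

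\begin{theorem}\label{thm:envelope}
Suppose that Assumptions~\ref{ass:one} and~\ref{ass:bulk} hold. Let $\phi_n$ be rotation-invariant tests in model \eqref{eq:mixture}. They may depend on the $R_i$, $\sigma_j$ and $t_j$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\phi_n$ has asymptotic level $\alpha$ at $\theta=0$, its power is at most $\Phi(\Lambda_n^\star-z_{1-\alpha})+o(1)$.
\item Suppose that $\sum_j(t_j^2-\tau)^2\to0$, where $\tau=\norm t^2/p$. If $\phi_n$ has asymptotic level $\alpha$ under the null model with radii $(R_i^2+\theta^\top\Omega^{-1}\theta/p)^{1/2}$, its power is at most $\Phi(\nu_n\Lambda_n^\star-z_{1-\alpha})+o(1)$.
\item For every $\varepsilon>0$ there are admissible scores, not depending on the radii, for which the test $\{Z_n(f)>z_{1-\alpha}\}$ has power at least $\Phi(\nu_n\Lambda_n^\star-z_{1-\alpha})-\varepsilon-o(1)$.
\end{enumerate}
\end{theorem}

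Thus unknown radii cost nothing when $\nu_n\to1$. For the signals in (ii) they cost exactly the factor $\nu_n$, whatever their configuration. The scores in (iii) generally depend on the spectrum and the signal direction. For a flat bulk, which includes compound symmetry, one choice is optimal in every bulk direction. Let $f^{\mathrm W}$ be the vector of expected ordered eigenvalues of $G^\top G$, centered and scaled to have squared norm $n$. It depends only on $(n,p)$.

\begin{corollary}\label{cor:flat}
Under Assumption~\ref{ass:one}, suppose that all but $o(n)$ eigenvalues of $\Omega$ equal $\sigma$, that $\theta$ lies in their eigenspace, and that $\norm\xi^2\norm\theta^2/\sigma=O(\sqrt p)$. Then the test based on $Z_n(f^{\mathrm W})$ has power
\[
 \Phi\Big\{\frac{\norm\theta^2}{\sigma\sqrt{2p}}\Big(\sum_{i\ne l}R_i^{-2}R_l^{-2}\Big)^{1/2}-z_{1-\alpha}\Big\}+o(1).
\]
In model \eqref{eq:mixture}, no rotation-invariant test that has asymptotic level $\alpha$ for all radii is asymptotically more powerful.
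\end{corollary}

Under their Assumption~1, \citet[Theorem~2.3]{FZW} show that ERHT with ridge $\rho$ has limiting power $\Phi\{\Lambda_\rho(\mathcal G)-z_{1-\alpha}\}$ against bulk alternatives $\theta=n^{-1/4}d_p$ with limiting spectral profile $\mathcal G$. Their noncentrality $\Lambda_\rho(\mathcal G)$ is recalled in Appendix~\ref{app:compare}.

\begin{proposition}\label{prop:erht}
In that setting, suppose that the coordinates of $d_p$ in the eigenbasis are $O(p^{-1/2})$, and condition on radii with $\norm\xi^2/n\to m_2$. Then $\nu_n\to1$ and $\Lambda_\rho(\mathcal G)\le\liminf_n\Lambda_n^\star$ for every $\rho>0$. The inequality is strict unless the radial law is degenerate and there is no pervasive factor.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Gini scaling removes the radii from an elliptical sample for every shape matrix and every dimension $p\ge c_0n$. Tests built on it inherit the local power of their Gaussian counterparts with known radii, up to the factor $\nu_n$. With a bounded bulk and $o(n)$ factors, they attain the invariant power envelope whenever no observation dominates the total precision.

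Some questions are not settled here. The comparison with the Gaussian rank-score test holds for every $\Omega$, but the comparison with all invariant tests is proved only under Assumption~\ref{ass:bulk}. When $\nu_n\not\to1$, sharpness of the loss is proved only for the signals in Theorem~\ref{thm:envelope}(ii). We have not studied a data-driven choice of scores, nonlocal alternatives, or numerical performance.

\appendix

\section{Haar and Wishart matrices}\label{app:tools}

Let $V$ be Haar distributed on $O(n)$. For an interval $I\subset\{1,\ldots,n\}$, let $P_I$ project onto the columns of $V$ indexed by $I$, and put $x_I=|I|/n$.

\begin{lemma}\label{lem:hadamard}
With probability tending to one, for all intervals $I,J$ and all $u,u'\in\R^n$,
\[
 \Big|\tr(P_IuP_Ju')-x_Ix_J\ip u{u'}-(x_{I\cap J}-x_Ix_J)\frac{(\1^\top u)(\1^\top u')}n\Big|
 \le\frac{C(\log n)^{3/2}}{\sqrt n}\norm u\norm{u'}.
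\]
In particular, $\max_{I,i}|(P_I)_{ii}-x_I|\to0$ in probability.
\end{lemma}

\begin{proof}
The trace equals $\sum_{i,l}(P_I)_{il}(P_J)_{il}u_lu_i'$. Each diagonal coefficient has mean $x_Ix_J+O(n^{-1})$, and each row sum has mean $x_{I\cap J}$. By exchangeability, the subtracted terms equal the mean of the trace up to $O(n^{-1})\norm u\norm{u'}$.

An $L$-Lipschitz function on $SO(n)$ deviates from its mean by more than $y$ with probability at most $2e^{-cny^2/L^2}$ \citep[Theorem~5.17]{Meckes}. The projectors have the same law on $SO(n)$ as on $O(n)$. If $u,u'$ are indicators of sets of sizes $k\le k'$, the trace is $4\sqrt k$-Lipschitz in $V$. A union bound over sets and intervals bounds all these deviations by $C(kk'\log n/n)^{1/2}$. A vector $u\ge0$ equals $\int_0^\infty1\{u>y\}\dd y$, and
\[
 \int_0^\infty\#\{i:u_i>y\}^{1/2}\dd y=\sum_iu_{(i)}(\sqrt i-\sqrt{i-1})\le C\sqrt{\log n}\,\norm u,
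\]
where $u_{(i)}$ is the decreasing rearrangement. Bilinearity gives the bound for all $u,u'$. For the last claim take $J=\{1,\ldots,n\}$ and $u=u'$ a coordinate vector.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $Q_1,\ldots,Q_q$ and $M_1,\ldots,M_q$ be deterministic symmetric matrices, with $q$ fixed. Suppose that $\norm{Q_i}_*=O(1)$, $\tr M_i=0$, $\norm{M_i}_\F=O(1)$ and $\norm{M_i}_\op\to0$. Then the variables $n\tr(Q_iVM_iV^\top)$ are asymptotically jointly normal and centered, with covariances $2\tr(Q_iQ_l)\tr(M_iM_l)$.
\end{lemma}

\begin{proof}
For symmetric $Q'$ and symmetric traceless $M'$, orthogonal invariance gives
\begin{equation}\label{eq:haarvar}
 \E\{n\tr(Q'VM'V^\top)\}^2\le C\norm{Q'}_\F^2\norm{M'}_\F^2.
\end{equation}
Keeping the $k$ eigenvalues of $Q_i$ of largest modulus changes it by $O(k^{-1/2})$ in Frobenius norm. We may therefore assume that all $Q_i$ act on one subspace of fixed dimension. On this subspace $V^\top$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, with $\Gamma$ standard Gaussian. Since $\Gamma^\top\Gamma/n\to I$ and $\Gamma^\top M_i\Gamma=O_\Pp(1)$, the variables equal $\tr(Q_i\Gamma^\top M_i\Gamma)+o_\Pp(1)$. A linear combination of these is a centered Gaussian quadratic form with matrix $\sum_ic_iQ_i\otimes M_i$. Its operator norm tends to zero, so Lindeberg's theorem applies.
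\end{proof}

The matrix $Q$ has trace zero and at most one positive eigenvalue. Hence
\begin{equation}\label{eq:nuclear}
 \norm Q_*\le2\norm Q_\F,
\end{equation}
and Lemma~\ref{lem:clt} applies to $Q/\nu_n$ for all radii.

\begin{lemma}\label{lem:wishart}
Let $A$ be any diagonal matrix with $\norm A_\F=O(1)$, and define $M$ by \eqref{eq:Lambda}. Then $\tr M=O_\Pp(1)$ and $\norm M_\F^2/n=\norm A_\F^2+o_\Pp(1)$. Moreover, $\norm M_\op\le C(\norm A_\F+\sqrt n\norm A_\op)$ with probability tending to one, and also in $L^k$ for each fixed $k$.
\end{lemma}

\begin{proof}
The variable $\tr M$ is centered with variance $2\norm A_\F^2$. If $g^j$ are the rows of $G$, then
\[
 \frac1n\Big\{\norm M_\F^2-\frac{(\tr M)^2}n\Big\}
 =\frac1{n^2}\sum_{j,l}A_{jj}A_{ll}\Big\{\ip{g^j}{g^l}^2-\frac{\norm{g^j}^2\norm{g^l}^2}n\Big\}.
\]
The terms with $j=l$ sum to $\norm A_\F^2+o_\Pp(1)$. Those with $j<l$ are centered and uncorrelated, with total variance $O(n^{-2})$. The last claim follows from Bernstein's inequality for $u^\top Mu$ and a union bound over a $1/4$-net of the unit sphere.
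\end{proof}

\section{Analysis of Gini scaling}\label{app:scaling}

Under $H_0$, condition on the eigenvalues of $K_0$. Its eigenvector matrix $V$ may be taken to be Haar. Let $V_j$ contain the first $j$ columns, and put $P_j=V_jV_j^\top$. Write $s=s_\delta$. For $j\le m$ define
\[
 F_j(B)=\sum_{k\le j}\log\lambda_k(e^{B/2}K_0e^{B/2}),\qquad
 D_j(B)=F_j(B)-F_j(0)-\tr(P_jB).
\]
Then $\wh B$ minimizes the convex function $\sum_jF_j$ on $\{\1^\top B=0\}$.

Let $U$ have $j$ orthonormal columns in the range of $K_0$, and let $K_0^+$ be the Moore--Penrose inverse. The matrix $K_0^{1/2}e^BK_0^{1/2}$ has the same eigenvalues as $e^{B/2}K_0e^{B/2}$. Compressing it to the range of $(K_0^+)^{1/2}U$ and using interlacing gives
\begin{equation}\label{eq:compress}
 F_j(B)\ge\log\det(U^\top e^BU)-\log\det(U^\top K_0^+U).
\end{equation}
Jensen's inequality gives $\log\det(U^\top e^BU)\ge\tr(U^\top BU)$. Taking $U=V_j$, we obtain
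\begin{equation}\label{eq:gj}
 D_j(B)\ge g_j(B):=\log\det(V_j^\top e^BV_j)-\tr(P_jB)\ge0.
\end{equation}

\begin{lemma}\label{lem:huber}
Put $h(B)=\sum_i\min(B_i^2/s^2,|B_i|/s)$. There is $c_1>0$, depending only on $\delta$ and $c_0$, such that for every fixed $L\ge1$, on the event of Lemma~\ref{lem:hadamard},
\[
 \frac1{ns}\sum_{j\le m}D_j(B)\ge c_1h(B)-o(1)
\]
uniformly over all $B$ with $\1^\top B=0$ and $\norm B\le Ls$.
\end{lemma}

\begin{proof}
\emph{Case $s<1$.} Put $k=\lfloor\delta n/3\rfloor$ and $x=k/n$. In a window attaining $s$, choose three consecutive blocks of $k$ indices. Let $P_+$ and $P_-$ be the spectral projectors of the first and third blocks, and let $j$ lie in the second. Let $\psi$ be $B/s$ truncated coordinatewise to $[-1,1]$. Then $\ip\psi B=sh(B)$ and $\norm\psi^2\le h(B)\le L^2$. Put
\[
 T=\tfrac14P_-\psi P_+,\qquad S=T+T^\top,
\]
and let $U$ be an orthonormal basis of the range of $(I+T)V_j$. The eigenvalues in the window have ratios at most $e^s$, so
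\[
 F_j(0)+\log\det(U^\top K_0^+U)
 \le\log\frac{\det(I+e^sTT^\top)}{\det(I+TT^\top)}\le2s\norm T_\F^2.
\]
On the plane spanned by a singular pair of $T$ with singular value $y$, the matrix $UU^\top-P_j-S$ has eigenvalues $\pm y^2(1+y^2)^{-1/2}$. It vanishes off these planes, and hence lies between $-S^2$ and $S^2$. Now \eqref{eq:compress} and Jensen's inequality yield
\[
 D_j(B)\ge\tr(SB)-\tr(S^2|B|)-2s\norm T_\F^2.
\]
We evaluate the three terms by Lemma~\ref{lem:hadamard}, using $\1^\top B=0$, $\sum_i|B_i|\le Ls\sqrt n$, and $16S^2\preceq P_+\psi^2P_++P_-\psi^2P_-$:
\begin{align*}
 \tr(SB)&=\tfrac12x^2sh(B)+o(s),\\
 \tr(S^2|B|)&\le\tfrac18x^2\ip{\psi^2}{|B|}+o(s)\le\tfrac18x^2sh(B)+o(s),\\
 2s\norm T_\F^2&\le\tfrac18x^2s\norm\psi^2+o(s)\le\tfrac18x^2sh(B)+o(s).
\end{align*}
Thus $D_j(B)\ge x^2sh(B)/4-o(s)$ for $k$ values of $j$. The remaining $D_j(B)$ are nonnegative.

\emph{Case $s=1$.} Let $m/4\le j\le m/2$, so that $x=j/n\in[c_0/4,1/2]$. If $P$ is the projector onto the range of $e^{B/2}V_j$, differentiation gives
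\[
 u^\top\nabla^2g_j(B)u'=\frac12\sum_{i,l}P_{il}^2(u_i-u_l)(u_i'-u_l').
\]
This is nonnegative at every $B$ when $u$ and $u'$ are similarly ordered. Since $g_j$ and its gradient vanish at zero, $g_j(u+u')\ge g_j(u)+g_j(u')$ for such vectors. Decompose $B=\sum_{0\le k\le L}u^k$, where
\[
 u_i^k=\operatorname{sign}(B_i)\min\{1,(|B_i|-k)_+\}.
\]
Each $u^k$ is a nondecreasing function of $B$, so $g_j(B)\ge\sum_kg_j(u^k)$.

Let $u$ be one of these vectors, and let $W$ contain the last $n-j$ columns of $V$. The ranges of $e^{yu/2}V_j$ and $e^{-yu/2}W$ are orthogonal complements. Therefore, for $0\le y\le1$,
\[
 \frac{\mathrm d^2}{\mathrm dy^2}g_j(yu)
 =\big\|(V_j^\top e^{yu}V_j)^{-1/2}V_j^\top uW(W^\top e^{-yu}W)^{-1/2}\big\|_\F^2
 \ge e^{-2}\tr\{P_ju(I-P_j)u\}.
\]
We have $|\1^\top u|\le L^2$, because $\sum_{k\ge1}\sum_i|u_i^k|\le\norm B^2$ and $\1^\top B=0$. By Lemma~\ref{lem:hadamard}, the last trace is $x(1-x)\norm u^2+o(1)$. Integrate twice, use $\sum_k\norm{u^k}^2\ge h(B)/2$, and sum \eqref{eq:gj} over $j$.
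\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
Put $\gamma_i=n^{-1}\sum_{j\le m}\{(P_j)_{ii}-j/n\}$. Each $(P_j)_{ii}$ has variance at most $1/n$, so $\E\norm\gamma^2\le1$. Lemma~\ref{lem:hadamard} gives $\max_i|\gamma_i|=o_\Pp(1)$. Let $\1^\top B=0$ and $\norm B=Ls$ with $L\ge1$. Then $L\le h(B)\le L^2$. Treating the coordinates with $|B_i|\le s$ and $|B_i|>s$ separately, we find
\[
 \frac1{ns}\sum_{j\le m}\{F_j(B)-F_j(0)\}
 =\frac{\ip\gamma B}s+\frac1{ns}\sum_{j\le m}D_j(B)
 \ge c_1h(B)-\norm\gamma\sqrt{h(B)}-o_\Pp(1).
\]
This is positive on the whole sphere with probability at least $1-4/(c_1^2L)-o(1)$. By convexity, every minimizer then lies inside the sphere. Hence $\norm{\wh B}=O_\Pp(s)$. Equation \eqref{eq:radii} follows from \eqref{eq:Bhat} and $\E\log^2(\norm{G_i}^2/p)=O(p^{-1})$.

For the last claim, put $E=e^{\wh B/2}$ and let $\wt\lambda_j$ be the eigenvalues of $EK_0E$. It suffices to treat an arbitrary eigenbasis $\wh v_j$, because averaging scores over ties is an average over eigenbases. From $(EK_0E)E^{-1}=EK_0$,
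\[
 (\lambda_k-\wt\lambda_j)\ip{\wh v_j}{v_k}
 =\wt\lambda_j\ip{\wh v_j}{(E^{-1}-I)v_k}-\lambda_k\ip{\wh v_j}{(E-I)v_k}.
\]
Let $o_{jk}=\ip{\wh v_j}{v_k}^2$. Consider the metric $\varrho(x,y)=|x-y|/(x+y)=\tanh(|\log(x/y)|/2)$ on $[0,\infty)$, with $\varrho(0,0)=0$. Then
\[
 \sum_{j,k}\varrho(\wt\lambda_j,\lambda_k)^2o_{jk}\le\norm{E-I}_\F^2+\norm{E^{-1}-I}_\F^2=O_\Pp(s^2).
\]
Along the path $e^{y\wh B/2}K_0e^{y\wh B/2}$, the derivatives of the logarithms of the nonzero eigenvalues are diagonal entries of $\wh B$ in an orthonormal basis. Thus $\sum_j\varrho(\wt\lambda_j,\lambda_j)^2\le\norm{\wh B}^2$, and
\[
 \sum_{j,k}\varrho(\lambda_j,\lambda_k)^2o_{jk}=O_\Pp(s^2).
\]
If $|j-k|\ge\delta n$ and $\min(j,k)\le m$, then $\varrho(\lambda_j,\lambda_k)\ge s/3$. The $o_{jk}$ of all such pairs therefore sum to $O_\Pp(1)$. If $j,k>m$, then $f_j=f_k$. Writing $\ell=\sum_j|f_j-f_{j+1}|$ and using $\sum_ko_{jk}=1$, we conclude that
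\[
 \norm{\wh H-H}_\F^2=\sum_{j,k}(f_j-f_k)^2o_{jk}\le2\ell^2\delta n+O_\Pp(1).
\]
Since $\delta$ is arbitrary, the left side is $o_\Pp(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factors}]
Let $\Omega_B$ be $\Omega$ with its exceptional eigenvalues set to zero. By Lemma~\ref{lem:wishart} with $A=\Omega_B/\sqrt p$, all eigenvalues of $G^\top\Omega_BG$ are $\tr\Omega_B+O_\Pp(\sqrt{np})$, uniformly. The difference $K_0-G^\top\Omega_BG$ is positive semidefinite with rank at most $(1-\varepsilon)n$. The same estimate therefore holds for the last $\lceil\varepsilon n\rceil$ eigenvalues of $K_0$. Since $\tr\Omega_B\ge c_0(p-n)$ and $s_{\varepsilon/2}\le1$, it follows that $s_{\varepsilon/2}=O_\Pp(\sqrt{n/p})$.
\end{proof}

\section{Null law and local power}\label{app:power}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
The first assertion is the usual validity of a randomization test. By \eqref{eq:Bhat}, $\wh Q$ is a positive multiple of $wQw$, where $w_i=e^{\wh B_i/2}\norm{G_i}/\sqrt p$. Theorem~\ref{thm:scaling} gives $\norm{w-\1}=O_\Pp(1)$. Fix $L$ and put
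\[
 \mathcal E=\{\norm{w-\1}\le L\},\qquad N=w\wh Hw-H.
\]
On $\mathcal E$, $\norm N_\F\le\norm{\wh H-H}_\F+C_L$. By bounded convergence, $\E(\norm N_\F^21_{\mathcal E})=o(n)$.

Changing the sign of $G_i$ preserves $\mathcal E$ and changes the signs of the off-diagonal entries in row and column $i$ of $N$. The variables $N_{il}1_{\mathcal E}$, $i<l$, are therefore orthogonal. They are identically distributed, because the columns of $G$ are exchangeable. Hence
\[
 \frac n{\nu_n^2}\E\{\tr(QN)^21_{\mathcal E}\}
 =2n\,\E(N_{12}^21_{\mathcal E})\le\frac{2\E(\norm N_\F^21_{\mathcal E})}{n-1}\to0.
\]
Likewise, $\nu_n^{-2}\E(\norm{wQw-Q}_\F^21_{\mathcal E})=\E\{(w_1w_2-1)^21_{\mathcal E}\}=O(n^{-1})$. Letting $L\to\infty$ proves \eqref{eq:equiv}. Normality follows from Lemma~\ref{lem:clt} with $Q_1=Q/(\sqrt2\nu_n)$ and $M_1=\diag(f)/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
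\emph{Step 1: reduction to Gaussian columns.} Put $\beta_i=a_it\in\R^p$ and $\wt Y_i=\xi_iX_i\norm{G_i}/\sqrt p$. By Cauchy--Schwarz, $\sum_i\norm{\beta_i}^2=\norm t^2=O(\sqrt p)$. We have
\[
 \Omega^{-1/2}\wt Y_i=\beta_i+T_i(G_i),\qquad T_i(g)=g+\beta_i(\norm g/\sqrt p-1).
\]
For large $n$, the map $T_i$ is the identity plus a contraction. Its Jacobian at $G_i$ is $1+\ip{\beta_i}{u_i}/\sqrt p$, where $u_i=G_i/\norm{G_i}$. The Kullback--Leibler divergence of the law of $T_i(G_i)$ from $N(0,I_p)$ is
\[
 \tfrac12\norm{\beta_i}^2\E(\norm{G_i}/\sqrt p-1)^2-\E\log(1+\ip{\beta_i}{u_i}/\sqrt p)\le C\norm{\beta_i}^2/p.
\]
Thus the law of $\wt Y$ is within $o(1)$ in total variation of the law of $Y=\theta\xi^\top+\Omega^{1/2}G$.

Equation \eqref{eq:Bhat} holds with $\wt Y^\top\wt Y$ in place of $K_0$. Furthermore,
\[
 \frac{\norm{G_i}}{\sqrt p}=\frac{\norm{\Omega^{-1/2}\wt Y_i}}{\norm{\beta_i+\sqrt p\,u_i}}
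 =c_i\frac{\norm{\Omega^{-1/2}\wt Y_i}}{\sqrt p}(1+\epsilon_i),\qquad
 c_i=\Big(1+\frac{\norm{\beta_i}^2}p\Big)^{-1/2},
\]
where $\max_i|\epsilon_i|\le C\max_i|\ip{\beta_i}{u_i}|/\sqrt p=O_\Pp(p^{-3/4}\sqrt{\log n})$. Apply \eqref{eq:nuclear} to $\wh Q$ and use $\norm{\wh H}_\op=O(1)$. Deleting the factors $1+\epsilon_i$ from the weights then changes every $Z_n^s(f)$ by at most $C\sqrt n\max_i|\epsilon_i|=o_\Pp(1)$. Write $Z'(\wt Y)$ for the resulting version of $Z_n(f)$. It suffices to study $Z'(Y)$.

If $Y$ has mean zero, $Z'(Y)$ is exactly the statistic \eqref{eq:stat} for null data with radii $R_i/c_i$. Since $\max_i|c_i-1|\to0$, equations \eqref{eq:equiv} and \eqref{eq:haarvar} give $Z'(Y)=Z_n^\circ(f)+o_\Pp(1)$ under this null law.

\emph{Step 2: change of measure.} Both $Z'(Y)$ and $Z_n^{\mathrm G}(f)$ are unchanged by sign changes of the rows of $Y$. We may therefore give the $t_j$ independent uniform signs. The likelihood ratio with respect to the null law becomes
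\[
 L_n=\prod_{j=1}^pe^{-t_j^2/2}\cosh(t_jy_j),\qquad y=Ga\sim N(0,I_p).
\]
Its second moment is $\prod_j\cosh(t_j^2)\le\exp(\norm A_\F^2/2)$. Thus $L_n$ is uniformly integrable and the alternative is contiguous. The expansion $\log\cosh x=x^2/2-x^4/12+O(x^6)$ gives
\begin{equation}\label{eq:lan}
 \log L_n=\Delta_n-\tfrac14\norm A_\F^2+o_\Pp(1),\qquad \Delta_n=\tfrac12\sqrt n\,a^\top Ma.
\end{equation}
Replace $G$ by $GV^\top$, with $V$ Haar and independent, and condition on $G$. By Lemma~\ref{lem:wishart}, replacing $M$ by its traceless part changes $\Delta_n$ by $o_\Pp(1)$, and Lemma~\ref{lem:clt} applies to $H/\sqrt n$ and that traceless part divided by $\sqrt n$. Conditionally, $(Z_n^\circ(f),Z_n^{\mathrm G}(f),\Delta_n)$ is asymptotically normal with variances $1$, $1$ and $\norm A_\F^2/2$. Since $\tr(Qaa^\top)=\nu_n^2$ and $\tr(HM)=\sqrt2\,n\Lambda_n(f)$, the covariances of the first two variables with $\Delta_n$ are $\nu_n\Lambda_n(f)$ and $\Lambda_n(f)$. Integrating the two rejection indicators against $L_n$ proves both power formulas.

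\emph{Step 3: sign flips.} Let $s,s'$ be independent uniform sign vectors. If $\nu_n\to1$, then
\[
 \tr(sQs\,s'Qs')=\Big(\sum_ia_i^2s_is_i'\Big)^2-\sum_ia_i^4=o_\Pp(1).
\]
By Step~1 and Lemma~\ref{lem:clt}, two independently flipped copies of $Z'(Y)$ are asymptotically independent $N(0,1)$ under the null law. The randomization distribution therefore converges to $N(0,1)$ in probability \citep{Hoeffding}. By contiguity and Step~1, this also holds for $Z_n(f)$ under the alternative.
\end{proof}

\section{Proof of the power envelope}\label{app:envelope}

All expectations in this appendix are under the null law of $Y$. Put $W=G^\top G$, $\overline W=(W-pI)/\sqrt{np}$ and $\Theta=1+\norm M_\op+\norm{\overline W}_\op$. Under Assumption~\ref{ass:bulk}, Lemma~\ref{lem:wishart} shows that $\Theta\le C$ with probability tending to one and that $\Theta$ has bounded moments.

Write $Y=\sum_{j\le m}\sqrt{\lambda_j}\,u_jv_j^\top$. Then $V$ is Haar and independent of $(\lambda,u)$. Given $\lambda$, the orthonormal frame $(u_j)$ has density proportional to
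\begin{equation}\label{eq:frame}
 \exp\Big(-\frac12\sum_{j\le m}\lambda_ju_j^\top\Omega^{-1}u_j\Big)
\end{equation}
with respect to the uniform measure. Matrix entries below are taken in the basis $(v_j)$, so that $M_{jj}=\zeta_j$.

\begin{lemma}\label{lem:overlap}
Under Assumptions~\ref{ass:one} and~\ref{ass:bulk}, for each $\varepsilon>0$ there are deterministic vectors $f'$, with bounded entries and bounded total variation and constant for $j>m$, such that
\[
 \limsup_nn^{-1}\E\norm{\zeta-f'}^2\le\varepsilon.
\]
In particular, $\E\norm{\zeta-\E\zeta}^2=o(n)$.
\end{lemma}

\begin{proof}
It suffices to construct $f'$, with $C\varepsilon$ in place of $\varepsilon$, along a further subsequence of an arbitrary subsequence.

\emph{Step 1: averages over spectral intervals.} Let $\Omega_B$ be as in the proof of Corollary~\ref{cor:factors}. Put $\overline K=\{K_0-\tr(\Omega_B)I\}/\sqrt{np}$, with eigenvalues $y_j$. As in that proof, all but $o(n)$ of the $y_j$ lie in $[-C,C]$ with probability tending to one. The smallest singular value of a $k\times k'$ Gaussian matrix, $k\ge k'$, is at least $\sqrt k-\sqrt{k'}-O_\Pp(1)$. Applying this to submatrices of the bulk rows of $G$ gives $\lambda_j\ge c_\varepsilon p$ for $j\le m-\varepsilon n$. After passing to a subsequence and decreasing $c_\varepsilon$, we obtain a fixed interval $\mathcal I\subset[-C,C]$ with two properties. First, $y_j\in\mathcal I$ implies $\lambda_j\ge c_\varepsilon p$. Second, with probability tending to one, $y_j\in\mathcal I$ for all but $2\varepsilon n$ of the indices $j\le m$.

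Replacing one column of $G$ changes each of $M$, $\overline K$ and $(\overline K-z)^{-1}$ by a matrix of rank at most two. By the Efron--Stein inequality, $n^{-1}\tr(\overline K-z)^{-1}$ and $n^{-1}\tr\{M(\overline K-z)^{-1}\}$ have variance $O(n^{-1})$ for each nonreal $z$. Along a further subsequence, the measures $n^{-1}\sum_j\delta_{y_j}$ and $n^{-1}\sum_j\zeta_j\delta_{y_j}$ therefore converge weakly in probability to deterministic limits $\pi$ and $\pi'$. Consider an interval of positive $\pi$-mass whose endpoints are not atoms of $\pi$. Since $|\zeta_j|\le\Theta$, the average of the $\zeta_j$ with $y_j$ in this interval converges to a constant. So do the first and last such indices, divided by $n$.

\emph{Step 2: nearby eigenvalues.} Fix $j\ne k$ with $y_j,y_k\in\mathcal I$, and put $J=G^\top AG$ and $q=\sqrt{\lambda_j/\lambda_k}$. Let a prime denote differentiation along the rotation $u_j'=u_k$, $u_k'=-u_j$. Since $Gv_j=\sqrt{\lambda_j}\,\Omega^{-1/2}u_j$,
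\[
 J_{jk}'=qJ_{kk}-q^{-1}J_{jj},\qquad (J_{jj}-J_{kk})'=2(q+q^{-1})J_{jk},
\]
and the logarithmic derivative of \eqref{eq:frame} is $-(q-q^{-1})W_{jk}$. Put $\vartheta=(\lambda_j-\lambda_k)/(\lambda_j+\lambda_k)$. Integration by parts applied to $J_{jk}(J_{jj}-J_{kk})$ gives
\[
 \E\{(J_{jj}-J_{kk})^2\mid\lambda\}
 =\E\{4J_{jk}^2+\vartheta(J_{jj}-J_{kk})(J_{jj}+J_{kk}-2W_{jk}J_{jk})\mid\lambda\}.
\]
Here $|\vartheta|\le C_\varepsilon\sqrt{n/p}\,|y_j-y_k|$ and $J_{jj}+J_{kk}\le C\Theta\sqrt p$. Dividing by $n$, we obtain
\begin{equation}\label{eq:ibp}
 \E\{(\zeta_j-\zeta_k)^2\mid\lambda\}
 \le C_\varepsilon\E\big\{M_{jk}^2+|y_j-y_k|(\Theta^2+n\Theta|\overline W_{jk}M_{jk}|)\mid\lambda\big\}.
\end{equation}

\emph{Step 3: choice of a scale.} For $\eta>0$ put
\[
 S(\eta)=\E\Big[\Theta\sum_{|y_j-y_k|\le\eta}\frac{|y_j-y_k|}\eta|\overline W_{jk}M_{jk}|\Big].
\]
For every integer $N$, summing a geometric series gives
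\[
 \sum_{l=N+1}^{2N}S(2^{-l})\le2\E(\Theta\norm{\overline W}_\F\norm M_\F)\le Cn.
\]
Along a further subsequence, a fixed $\eta<2^{-N}$ thus satisfies $S(\eta)\le Cn/N$. Partition $\mathcal I$ into at most $C/\eta$ intervals of length at most $\eta$. All endpoints, including those of $\mathcal I$, can be chosen to avoid the atoms of $\pi$.

Call an interval heavy if it contains at least $\eta n/\sqrt N$ of the $y_j$. The other intervals contain at most $Cn/\sqrt N$ of them in total. Sum \eqref{eq:ibp} over the pairs in each heavy interval and divide by the number of $y_j$ in that interval. With $\overline\zeta$ denoting the interval average, this gives
\[
 \E\sum_{\text{heavy intervals}}\ \sum_j(\zeta_j-\overline\zeta)^2
 \le C_\varepsilon\{\sqrt N/\eta+\eta n+\sqrt N\,S(\eta)\}
 \le C_\varepsilon n/\sqrt N+O(1).
\]
For each interval of positive $\pi$-mass, let $f'$ equal the limiting average on the limiting range of indices from Step~1. Put $f_j'=0$ for the other $j\le m$, and $f_j'=\zeta_j=-\tr(A)/\sqrt n$ for $j>m$. For large $N$, the preceding bounds give $\limsup_nn^{-1}\E\norm{\zeta-f'}^2\le C\varepsilon$. The last assertion follows from $\E\norm{\zeta-\E\zeta}^2\le\E\norm{\zeta-f'}^2$.
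\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
In model \eqref{eq:mixture}, $Y_i=X_i/R_i$, and an invariant test is a function of $K_0$. Pass to a subsequence along which $\norm A_\F$, $\nu_n$ and $\Lambda_n^\star$ converge. Put $Q_1=aa^\top$ and $L_{n,1}=L_n$. For (ii), put $Q_2=\diag(a_1^2,\ldots,a_n^2)$, and let $L_{n,2}$ be the likelihood ratio for multiplying the covariance of $Y_i$ by $1+\tau a_i^2$, $i\le n$. This is the null model specified in (ii). Its second moment is $\prod_i(1-\tau^2a_i^4)^{-p/2}=O(1)$. By \eqref{eq:lan}, and for $q=2$ by a Taylor expansion and $\norm{A-\tau I}_\F\to0$,
\[
 \log L_{n,q}=\tfrac12\sqrt n\,\tr(Q_qM)-\tfrac14\norm{Q_q}_\F^2\norm A_\F^2+o_\Pp(1),\qquad q=1,2.
\]

Let $M^\star=\sum_j(\E\zeta_j)v_jv_j^\top$, which is a traceless function of $K_0$. Let $M^\circ$ be the off-diagonal part of $M$ in the basis $(v_j)$. Lemma~\ref{lem:overlap}, equation \eqref{eq:haarvar} and $\tr M=O_\Pp(1)$ show that
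\[
 \tfrac12\sqrt n\,\tr(Q_qM)=\Delta_q^\star+\Delta_q^\circ+o_\Pp(1),
\]
where $\Delta_q^\star$ and $\Delta_q^\circ$ are the same expression with $M^\star$ and $M^\circ$ in place of $M$. By Lemmas~\ref{lem:wishart} and~\ref{lem:overlap}, $\norm{M^\circ}_\F^2/n=\norm A_\F^2-2\Lambda_n^{\star2}+o_\Pp(1)$.

Given $\lambda$, $V$ and the matrices $u_ju_j^\top$, the signs of the $u_j$ are independent and uniform, by \eqref{eq:frame}. Redrawing them gives a conditionally independent copy $\wt M^\circ$ of $M^\circ$, with entries $s_js_kM_{jk}$. Moreover,
\[
 \tr(M^\circ\wt M^\circ)=\sum_{j\ne k}s_js_kM_{jk}^2=O_\Pp(\sqrt n).
\]
By Lemma~\ref{lem:clt}, $\Delta_q^\circ$ and its copy are asymptotically independent centered normal variables with the deterministic variance $\norm{Q_q}_\F^2(\norm A_\F^2/2-\Lambda_n^{\star2})$. The conditional expectation of any bounded continuous function of $\Delta_q^\circ$ therefore has variance tending to zero. Hence the conditional law of $\Delta_q^\circ$ given $K_0$ converges in probability to this normal law. Truncation and the bounded second moment of $L_{n,q}$ now give
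\[
 \E(L_{n,q}\mid K_0)=\exp\big(\Delta_q^\star-\tfrac12\norm{Q_q}_\F^2\Lambda_n^{\star2}\big)+o_\Pp(1).
\]
These conditional expectations are the likelihood ratios of $K_0$. By Lemma~\ref{lem:clt}, $(\Delta_1^\star,\Delta_2^\star)$ is asymptotically normal with covariances $\tr(Q_qQ_{q'})\Lambda_n^{\star2}$. The limit experiment is thus a Gaussian shift. In it the alternative is at distance $\Lambda_n^\star$ from the null model in (i), and at distance $\norm{Q_1-Q_2}_\F\Lambda_n^\star=\nu_n\Lambda_n^\star$ from the null model in (ii). The Neyman--Pearson lemma and uniform integrability prove (i) and (ii).

For (iii), Lemma~\ref{lem:overlap} gives $\Lambda_n(f)=\ip f{\E\zeta}/(\sqrt2\,n)+o_\Pp(1)$ for all admissible $f$. Both sides are linear in $A$. We may therefore rescale $A$ so that $\norm A_\op=p^{-1/2}$, which removes its dependence on the radii. If $\Lambda_n^\star\le\varepsilon/2$, any admissible scores satisfy $\Lambda_n(f)\ge\Lambda_n^\star-\varepsilon-o_\Pp(1)$. Otherwise, center and normalize the vector $f'$ of Lemma~\ref{lem:overlap}, chosen with a sufficiently small tolerance. The resulting scores are admissible and satisfy the same inequality. Theorem~\ref{thm:power} completes the proof.
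\end{proof}

\section{Flat bulk and comparison with ERHT}\label{app:compare}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Rescale so that $\sigma=1$, and let $r=o(n)$ be the number of exceptional eigenvalues. After a rotation within the bulk eigenspace, $t_j^2=\norm\xi^2\norm\theta^2/(p-r)$ on every bulk coordinate. Then Assumption~\ref{ass:bulk} holds and $\norm{A-\tau I}_\F\to0$.

Let $w_j$ be the eigenvalues of $\overline W$. They satisfy $\sum_jw_j^2/n\to1$ in mean, and each has variance $O(n^{-1})$ by the Gaussian Poincar\'e inequality. Hence $f^{\mathrm W}$ is admissible and $\ip{f^{\mathrm W}}w=n+o_\Pp(n)$. Let $y_j$ now denote the eigenvalues of $(K_0-pI)/\sqrt{np}$, which differs from $\overline W$ by a matrix of rank at most $r$. For $r<j\le n-r$, interlacing gives $w_{j+r}\le y_j\le w_{j-r}$. The compression of the difference to the span of these $v_j$ has rank at most $r$ and norm at most $2\norm{\overline W}_\op$. It follows that $\sum_j|v_j^\top\overline Wv_j-w_j|=O_\Pp(r)$.

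Lemma~\ref{lem:wishart} gives $\norm{M-\tau\sqrt p\,\overline W}_\F=o_\Pp(\sqrt n)$. Therefore
\[
 \Lambda_n(f^{\mathrm W})=\tau\sqrt{p/2}+o_\Pp(1),\qquad
 \Lambda_n^\star\le\norm A_\F/\sqrt2+o(1)=\tau\sqrt{p/2}+o(1).
\]
Apply Theorems~\ref{thm:power} and~\ref{thm:envelope}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erht}]
We recall the quantities in Section~2.4 of \citet{FZW}. Let $c=\lim p/n$, let $H_B$ be the limiting bulk spectrum, and let $\mathcal G\ne0$ be the limit of $\sum_jd_{p,j}^2\delta_{\sigma_j}$. Their angular scale $D>0$ is independent of the inverse radius $\xi$, and it is constant exactly when there is no pervasive factor. Let $\delta,x>0$ solve
\[
 \rho\delta=c\int\frac{\sigma\dd H_B(\sigma)}{1+x\sigma},\qquad \rho x=\E\frac D{1+\delta D},
\]
where $x$ is their $\wt\delta_\rho$. Put
\[
 u=c\int\frac{\sigma^2\dd H_B(\sigma)}{(1+x\sigma)^2},\quad
 v=\E\frac{D^2}{(1+\delta D)^2},\quad
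 \kappa=\E\frac{\delta D}{1+\delta D},\quad
 \mu=\E\frac{\xi\sqrt D}{1+\delta D},
\]
and $\Psi=(\mu+\kappa\xi\sqrt D)\sqrt D/(1+\delta D)$. Their denominator (2.10) is $\E(\xi\Psi)$. Their gradient vector is $(\mu^2,2\kappa\mu,\kappa^2)/\{\E(\xi\Psi)\}^2$, so their variance (2.12) is a perfect square. Their noncentrality (2.15) becomes
\[
 \Lambda_\rho(\mathcal G)=\frac{\{\E(\xi\Psi)\}^2}{\E\Psi^2}
 \Big(\frac{1-uv/\rho^2}{2u}\Big)^{1/2}\int\frac{\dd\mathcal G(\sigma)}{1+x\sigma}.
\]
The first factor is at most $m_2$ by Cauchy--Schwarz, and $v\ge\rho^2x^2$ by Jensen's inequality. Hence
\begin{equation}\label{eq:ridge}
 \Lambda_\rho(\mathcal G)\le m_2\Big(\frac{1-ux^2}{2u}\Big)^{1/2}\int\frac{\dd\mathcal G(\sigma)}{1+x\sigma}.
\end{equation}
Equality requires $D$ to be constant and $\Psi$ to be proportional to $\xi$. Since $\mu>0$, this forces $\xi$ to be constant.

It remains to bound the right side of \eqref{eq:ridge} by $\liminf_n\Lambda_n^\star$. Put $\rho'=(1-\kappa)/x>0$ and $T=(K_0/n+\rho'I)^{-1}$. Since $\kappa=\rho\delta x$, the number $x$ solves the Marchenko--Pastur equation
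\[
 \frac1x=\rho'+c\int\frac{\sigma\dd H_B(\sigma)}{1+x\sigma}.
\]
Deleting the factor rows changes $T$ by a bounded matrix of bounded rank, so we may assume that $\Omega$ has bounded spectrum. Then $n^{-1}\tr T\to x$, and differentiation in $\rho'$ gives $n^{-1}\tr T^2\to x^2/(1-ux^2)$. In normalized traces against bounded deterministic matrices, $\rho'(YY^\top/n+\rho'I)^{-1}$ may be replaced by $(I+x\Omega)^{-1}$ \citep[Theorem~1]{RM}. Combine this with $t_j^2\sigma_j=\{m_2+o(1)\}\sqrt n\,d_{p,j}^2$ and
\[
 GTG^\top=n\Omega^{-1/2}\{I-\rho'(YY^\top/n+\rho'I)^{-1}\}\Omega^{-1/2}.
\]
We obtain, in probability,
\[
 \frac1n\tr\{M(T-xI)\}\to-m_2x^2\int\frac{\dd\mathcal G(\sigma)}{1+x\sigma},\qquad
 \frac1n\norm{T-xI}_\F^2\to\frac{ux^4}{1-ux^2}.
\]
Because $T$ is diagonal in the basis $(v_j)$, we have $|\tr\{M(T-xI)\}|\le\norm\zeta\,\norm{T-xI}_\F$. Lemma~\ref{lem:overlap} gives $\norm\zeta/\sqrt{2n}=\Lambda_n^\star+o_\Pp(1)$, and the required bound follows.
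\end{proof}

\end{document}
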